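# Large-time observability and control cost in $L_p$ for parabolic equations with dispersive lower order terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, as $T\to\infty$, the best constant in the final-state observability estimate for $\dot x=-a(D)x$ in $L_p(\mathbb R^d)$. Here $a$ is a strongly elliptic polynomial, and the observation is taken on a thick set and measured in $L_r(0,T)$, $r<\infty$. For symbols whose real part is positive away from the origin and comparable to a power of $|\xi|$ near it, we characterize when the rate $T^{-1/r}$ stated by Bombach, Gallaun, Seifert and Tautenhahn holds. It fails for every $p\ne2$ if dispersion dominates dissipation at low frequencies, as for $|\xi|^4+i|\xi|^2$. In that case we find the exact order for $p>2$, provided the dispersion is non-degenerate. For $p<2$, Besicovitch sets force a logarithmic loss. If $d=1$, this loss is at most $\log^2T$, and we determine it for $p\ge4/3$. For these equations in $L_q(\mathbb R)$, $2<q<\infty$, with controls bounded in time, every linear choice of null controls costs a power of $T$ more than the optimal choice. Finally, for each $p>2$ we give a high-dimensional example with $\min\operatorname{Re}a=0$ in which the constant does not tend to zero.

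## 1 Introduction

Let $a$ be a strongly elliptic polynomial with complex coefficients, let $D=-i\nabla$, and let $E\subset\mathbb R^d$ be thick. This paper concerns the system
$$\dot x(t)=-a(D)x(t)+\mathbf 1_Eu(t),\quad t\in(0,T],\qquad x(0)=x_0\in L_q(\mathbb R^d),\tag{1}$$
with controls $u\in L_{r'}((0,T);L_q(E))$, where $1\le q,r<\infty$ and primes denote conjugate exponents. Bombach, Gallaun, Seifert and Tautenhahn [BGST] proved that (1) is null-controllable, approximately with uniform cost if $q=1$. If $\operatorname{Re}a\ge c|\xi|^m$, where $m=\deg a$, their bound on the cost is $O(T^{-1/r})$ for large $T$ and all $q$. They show that this is optimal for self-adjoint operators in $L_2$. We ask what the best possible rate is outside Hilbert space.

Imaginary lower order terms, which do not affect the rate in $L_2$, turn out to decide the answer. For the model $a(\xi)=|\xi|^4+i|\xi|^2$ our results give the following.

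* In $L_1(\mathbb R^d)$, $d\ge2$, with $r=2$, the cost has order $(\log T/T)^{1/4}$ instead of $T^{-1/2}$.
* In $L_4(\mathbb R)$, with $r=1$, the cost has order $T^{-1}(\log T)^{1/4}$. Controls that depend linearly on $x_0$ cost at least a multiple of $T^{-7/8}$.

Thus the large-time bound of [BGST] needs a correction; see Remark 2.4. Their null-controllability statement is not affected.

Thickness characterizes null-controllability of the heat equation in $L_2(\mathbb R^d)$ [EV, WWZZ]. Sharp large-time bounds for self-adjoint generators were obtained in [NTTV], and the rate $T^{-1/r}$ for homogeneous symbols and $1<q<\infty$ in [GST]. Whether the cost tends to zero at all was studied in Hilbert spaces in [PZ]. It is classical in the theory of difference schemes that dispersion can destroy $L_p$-stability [T, BTW]. However, growth of the semigroup does not determine the cost: the semigroup has the same norm in $L_q$ and $L_{q'}$, whereas the two costs can differ by a power of $T$.

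We work with the dual observability estimate in $L_p$, $p=q'$. For $p>2$ the obstruction is a wave that focuses at time $T$. For $p<2$ we use wave packets that are disjoint at time $T$ and overlap heavily at almost all earlier times. This adapts Fefferman's use of Besicovitch sets [F], with a digit construction of the kind found in [K]. Lee, Rogers and Seeger [LRS] used such sets for forward space-time estimates of Schrödinger waves.

The upper bounds for $p<2$ start from a logarithmic $L_4$-estimate of a known type [H, LRS]. To reach $p=1$ we truncate a control and correct the error iteratively, in the spirit of [LKK, HM]. Bourgain and Brezis [BB] found a similar gap between linear and nonlinear solution operators for the divergence equation.

Section 2 contains the results, Section 3 their proofs, and Section 4 the questions left open. The one-dimensional dispersive estimates are proved in the appendix.

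## 2 Observability and control cost for large times

The *spectrum* of a function is the support of its Fourier transform. A polynomial $a$ of degree $m\ge2$ is *strongly elliptic* if
$$\operatorname{Re}a(\xi)\ge c|\xi|^m-\omega\tag{2}$$
for some $c>0$ and $\omega\in\mathbb R$. We put $S_t=e^{-ta(D)}$. A measurable set $E$ is *thick* if it fills at least a fixed positive proportion of every translate of some cube.

Throughout, $1\le p\le\infty$ and $1\le r<\infty$. The constants in $\lesssim$ and $\asymp$ may depend on $a$, $E$ and the exponents, but not on $T$. Asymptotic statements refer to large $T$.

**Definition 2.1.** Let $C_{p,r}(T,E)$ be the least $C$ such that
$$\|S_Tf\|_p\le C\Big(\int_0^T\|S_tf\|_{L_p(E)}^r\,dt\Big)^{1/r}\qquad\text{for all }f\in L_p(\mathbb R^d).$$

Our main hypothesis is the following.

**(H)** Inequality (2) holds with $\omega=0$, and $\operatorname{Re}a(\xi)\asymp|\xi|^\mu$ for $|\xi|\le1$, with an integer $\mu\ge2$.

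For $d=1$ this covers every symbol with $\omega=0$ and $\operatorname{Re}a(0)=0$.

Write $b=\operatorname{Im}a$. Let $k$ be the smallest degree $\ge2$ of a monomial in $b$, with $k=\infty$ if $b$ is affine. If $k<\infty$, let $b_k$ be the homogeneous part of degree $k$, and let $\nu\ge1$ be the maximal rank of its Hessian. We set
$$\theta=\max\{1-k/\mu,\,0\},\qquad s=d\,|1/2-1/p|.$$

**Theorem 2.2.** *Assume (H) and let $E$ be thick. If $p=2$ or $k\ge\mu$, then $C_{p,r}(T,E)\asymp T^{-1/r}$. In all other cases $T^{1/r}C_{p,r}(T,E)\to\infty$.*

**Theorem 2.3.** *Assume (H), $k<\mu$ and $\nu=d$, the last condition being automatic for $d=1$. Let $E$ be thick.*

*(a) If $2<p\le\infty$, then*
$$C_{p,r}(T,E)\asymp\begin{cases}T^{\theta s-1/r}&\text{if }sr<1,\\[2pt] (\log\log T/T)^{k/(\mu r)}(\log T)^{-1/r}&\text{if }sr=1,\\[2pt] (\log T/T)^{k/(\mu r)}&\text{if }sr>1.\end{cases}$$

*(b) If $1\le p<2$, then $C_{p,r}(T,E)\gtrsim T^{-1/r}(\log T)^s$.*

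*(c) Let $d=1$. If $4/3\le p<2$, then $C_{p,r}(T,E)\asymp T^{-1/r}(\log T)^s$. If $1\le p<4/3$, then $C_{p,r}(T,E)\lesssim T^{-1/r}(\log T)^{2s+1}$, and $2s+1$ may be replaced by $2s$ when $k=2$.*

**Remark 2.4.** For $\omega=0$, the constant in [BGST, Theorem 2.2] is $O(T^{-1/r})$. By Theorem 2.2 above, this is false for $a=|\xi|^4+i|\xi|^2$ and every $p\ne2$, even if $E=\mathbb R^d$. The proof in [BGST] uses $\|S_t\|\le Me^{\omega t}$ on $L_p$ with the number $\omega$ from (2). This bound can fail, but it holds as soon as $\omega$ is increased. Hence their conclusion that $C_{p,r}(T,E)<\infty$ for thick $E$ stands; see also [BT, Theorem 4.8]. We use it for $T=1$.

Clearly $C_{p,r}(T,E)\le C_{p,r}(1,E)$ for $T\ge1$. If $\operatorname{Re}a\ge0$, the constant for $p=2$ is $O(T^{-1/r})$, by contractivity and Lemma 3.1 below. For $p>2$ there may be no decay at all.

**Theorem 2.5.** *Let $p>2$, let $(d-2)(1/2-1/p)>1/p+1/r$, and let*
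$$a(\xi)=(|\xi|^2-1)^2+i\sum_{j=1}^{d-1}j\,\xi_j^2.$$
*Then $C_{p,r}(T,E)\asymp1$ for every thick set $E$.*

We now return to (1). Its *cost* is the infimum of all $C$ such that every $x_0$ can be steered to $0$ by a control of norm at most $C\|x_0\|_q$. For $q=1$ we only require steering arbitrarily close to $0$. By Douglas' lemma, as in the proof of [BGST, Theorem 2.4], the cost equals $C_{q',r}(T,E)$ for the symbol $a(-\,\cdot)$. All our hypotheses are invariant under this reflection, so the theorems above describe the cost, with $p=q'$.

A *control law* is a map $F\colon L_q(\mathbb R^d)\to L_\infty((0,T);L_q(E))$ such that $F(x_0)$ steers $x_0$ to $0$ in time $T$ for every $x_0$. If $F$ is linear, its Lipschitz constant $\operatorname{Lip}F$ is its norm.

**Theorem 2.6.** *(a) Let $a$ be strongly elliptic, $E$ measurable and $1<q<\infty$. Every control law satisfies $\operatorname{Lip}F\ge C_{q,1}(T,\mathbb R^d)$.*

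*(b) Let $d=1$, assume (H) with $k<\mu$, and let $E$ be thick, $2<q<\infty$ and $r=1$. Then the cost of (1) is $O(T^{-1}\log^2T)$, whereas every control law satisfies*
$$\operatorname{Lip}F\gtrsim T^{-1+\theta(1/2-1/q)}.$$
*For $E=\mathbb R$, a linear control law attains this order.*

Note that (a) involves $q$, while the cost involves $q'$.

*Proof of Theorem 2.6 (assuming Theorem 2.3 and Lemma 3.2).* (a) We may assume that $E=\mathbb R^d$, $F(0)=0$ and $\ell=\operatorname{Lip}F<\infty$. The $\ell$-Lipschitz control laws vanishing at $0$ form a convex set, which is compact for pointwise weak\* convergence.

We average twice, as in [L] and [BB], using the Markov–Kakutani theorem. The commuting affine maps $F\mapsto F(\cdot+y)-F(y)$ have a common fixed point, so the set contains additive laws. On the additive laws we then consider conjugation by translations and by unimodular scalars. A common fixed point is a complex-linear control law $F$ with $\|F\|\le\ell$ that commutes with translations.

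For an interval $I\subset(0,T)$ put $F_If=\int_I(Ff)(t)\,dt$. This operator has norm at most $\ell|I|$. It commutes with translations, and hence with every $S_t$. Take partitions $(I_j)$ of $(0,T)$ with mesh tending to zero, and $t_j\in I_j$. Strong continuity gives
$$-S_Tf=\int_0^TS_{T-t}(Ff)(t)\,dt=\lim\sum_jS_{T-t_j}F_{I_j}f=\lim\sum_jF_{I_j}S_{T-t_j}f.$$
Therefore $\|S_Tf\|_q\le\ell\int_0^T\|S_tf\|_q\,dt$.

(b) The bound on the cost is Theorem 2.3(c) with $p=q'$. The lower bound follows from (a) and Theorem 2.3(a) with $p=q$. The law $F(x_0)(t)=-T^{-1}S_tx_0$ attains it by Lemma 3.2(i). ∎

## 3 Proofs of Theorems 2.2, 2.3 and 2.5

We first remove the set $E$. Write $C(T)=C_{p,r}(T,\mathbb R^d)$.

**Lemma 3.1.** *If $E$ is thick and $T>1$, then $C(T)\le C_{p,r}(T,E)\le C_{p,r}(1,E)\,C(T-1)$.*

*Proof.* The first inequality is clear. For the second, integrate
$$\|S_{t+1}f\|_p^r\le C_{p,r}(1,E)^r\int_t^{t+1}\|S_\tau f\|_{L_p(E)}^r\,d\tau$$
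over $t\in(0,T-1)$, and apply the definition of $C(T-1)$ to $S_1f$. ∎

It therefore suffices to estimate $C(T)$. If $g\in L_p$ has compact spectrum, the choice $f=e^{Ta(D)}g$ gives
$$\|g\|_p\le C(T)\Big(\int_0^T\|e^{ta(D)}g\|_p^r\,dt\Big)^{1/r}.\tag{3}$$

Until the proof of Theorem 2.5 we assume (H). The affine part of $b$ only composes $S_t$ with a translation and a unimodular factor, so we assume that it vanishes. Fix a smooth function $0\le\chi\le1$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $P_\lambda=\chi(D/\lambda)$. The next lemma is standard; compare [BTW].

**Lemma 3.2.** *There are $c_1,c_2>0$ such that, for $t\ge0$ and $0<\lambda\le1$, the operator norms on $L_p$ satisfy:*

*(i) $\|S_t\|\lesssim(1+t)^{\theta s}$ and $\|e^{-t\operatorname{Re}a(D)}\|\lesssim1$;*

*(ii) $\|P_\lambda S_t\|\lesssim(1+t\lambda^k)^s$ if $k<\infty$;*

*(iii) $\|(1-P_\lambda)S_t\|\lesssim t^{\theta s}e^{-c_1t\lambda^\mu}$ if $t\ge1$ and $t\lambda^\mu\ge1/2$;*

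*(iv) $\|P_\lambda e^{t\operatorname{Re}a(D)}\|\lesssim e^{c_2t\lambda^\mu}$.*

*Proof.* The norm of a multiplier $M(D)$ is invariant under affine changes of the frequency variable. On $L_2$ it equals $\|M\|_\infty$. On $L_1$ and $L_\infty$ it is $\lesssim\|M\|_2^{1/2}\|\nabla^dM\|_2^{1/2}$ by the Carlson–Beurling inequality. We interpolate between these bounds.

For $t\ge1$, the polynomial $A(\eta)=ta(t^{-1/\mu}\eta)$ has coefficients $O(t^\theta)$, and $\operatorname{Re}A\gtrsim|\eta|^\mu$. Hence $|\nabla^je^{-A}|\lesssim t^{j\theta}e^{-c'|\eta|^\mu}$ for $j\le d$, with some $c'>0$. This gives (iii) and the first bound in (i). For $t\le1$ we use $ta(t^{-1/m}\eta)$ instead, which has bounded coefficients. The second bound in (i) is the case $b=0$.

For (ii), combine that second bound with the estimate for $\chi(\eta)e^{-itb(\lambda\eta)}$, whose phase has coefficients $O(t\lambda^k)$. For (iv), note that $t\operatorname{Re}a(\lambda\eta)$ has coefficients $O(t\lambda^\mu)$. ∎

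*Proof of Theorem 2.3(a).* Let $N$ be $1$, $\kappa\log\log T$ or $\kappa\log T$ according as $sr<1$, $sr=1$ or $sr>1$. Put
$$\lambda=(N/T)^{1/\mu},\qquad R=T\lambda^k=T^\theta N^{k/\mu},\qquad \Phi(R)=\int_0^R(1+t)^{-sr}dt.$$
For every fixed $\kappa>0$, the quantity $\Gamma=\lambda^{k/r}\Phi(R)^{-1/r}$ has the order claimed in the theorem.

For the upper bound, Lemma 3.2(ii) gives $(1+t\lambda^k)^{-s}\|P_\lambda S_Tf\|_p\lesssim\|S_{T-t}f\|_p$. We take the $L_r(0,T)$-norm, and treat $(1-P_\lambda)S_Tf$ in the same way using (iii) on $(T/2,T)$. This yields
$$C(T)\lesssim\Gamma+T^{\theta s-1/r}e^{-c_1N/2}.$$
For large $\kappa$, the last term is $O(\Gamma)$ in all three cases.

For the lower bound, choose $|\xi_0|<1$ at which the Hessian of $b_k$ is invertible. Let $\hat\phi\ne0$ be smooth and supported in a small ball about $\xi_0$, and put $g=\phi(\lambda\,\cdot)$. The polynomials $\lambda^{-k}b(\lambda\,\cdot)$ converge to $b_k$ as $\lambda\to0$. Stationary phase and Plancherel's theorem therefore give, uniformly for small $\lambda$,
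$$\|e^{itb(D)}g\|_p\lesssim(1+t\lambda^k)^{-s}\|g\|_p.$$
Insert this and Lemma 3.2(iv) into (3), and split the integral at $t=T/N$:
$$C(T)^{-r}\lesssim\lambda^{-k}\Big[\Phi(R)+e^{c_2rN}\big(\Phi(R)-\Phi(R/N)\big)\Big].$$
In the three cases, $\Phi(R)-\Phi(R/N)$ is $0$, $O(\log N)$ and $O((R/N)^{1-sr})$, respectively. For small $\kappa$ the bracket is thus $O(\Phi(R))$, and $C(T)\gtrsim\Gamma$. ∎

For $p<2$ we need the following construction.

**Proposition 3.3.** *Let $1\le p<2$ and $\beta=1/p-1/2$. For large $R$ there is a Schwartz function $g\ne0$ on $\mathbb R$, with spectrum in $[-2,2]$, such that*
$$\Big(\int_0^1\|e^{-itRD^2/2}g\|_p^r\,dt\Big)^{1/r}\lesssim(\log R)^{-\beta}\|g\|_p.$$

*Proof.* We may assume $r\ge2$. Put
$$n=\lfloor\tfrac14\log_2R\rfloor,\qquad t_j=\Big(\frac{n+1-j}{n}\Big)^r,\qquad \kappa=\Big(\sum_{j\ge1}2^{-j}j^r\Big)^{-1},\qquad\delta=\kappa2^{-n}.$$
For $\varepsilon\in\{0,1\}^n$ consider the line
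$$\ell_\varepsilon(t)=y_\varepsilon+tv_\varepsilon=\kappa\sum_{j=1}^n\varepsilon_j2^{-j}(1-t/t_j).$$
The points $y_\varepsilon$ are $\delta$-separated. Moreover $|v_\varepsilon|\le1$, because $1/t_j\le j^r$. Let $Z_t=\{\ell_\varepsilon(t)\}_\varepsilon$, and let $V_t$ be its $\delta$-neighbourhood. We claim that
$$|V_t|\lesssim n^{-1}t^{-1/r}\qquad(0<t\le1).\tag{4}$$

For $t<t_n$ this follows from $|V_t|\le2\kappa$. Otherwise choose $j<n$ with $t_{j+1}\le t\le t_j$, and put $l=n+1-j\ge nt^{1/r}$. For $1\le i<l$ we have $(l-i)(i+1)\ge l$, so
$$0\le\frac{t}{t_{j+i}}-1\le\Big(\frac l{l-i}\Big)^r-1\le\frac{r(i+1)^{r+1}}{l}.$$
Lines with the same first $j$ digits are therefore within $O(2^{-j}/l)$ of each other at time $t$. Hence $|V_t|\lesssim1/l+2^{j-n}\lesssim1/l$, which proves (4).

Fix $0\ne\hat\phi\in C_c^\infty(-1,1)$. With independent random signs, put
$$g=\sum_\varepsilon\pm g_\varepsilon,\qquad g_\varepsilon(x)=e^{iv_\varepsilon x}\phi\Big(\frac{x/R-y_\varepsilon}{\delta}\Big),\qquad u_t(x)=(e^{-itRD^2/2}g)(Rx).$$
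Since $R\delta^2\ge1$, Galilean invariance shows that the contribution of $g_\varepsilon$ to $u_t(x)$ is $O((1+|x-\ell_\varepsilon(t)|/\delta)^{-2})$ for $t\in[0,1]$.

Let $W_t=1+\operatorname{dist}(\cdot,Z_t)/\delta$. We have $|\{W_t\le1+K\}|\le K|V_t|$ for $K\ge1$, and $1/\beta\ge2$. Hölder's inequality therefore gives
$$\|u_t\|_p\le\|W_t^{-1}\|_{1/\beta}\|W_tu_t\|_2\lesssim|V_t|^\beta\|W_tu_t\|_2.$$
By the Khintchine–Kahane inequality, $\mathbb E\|W_tu_t\|_2^r\lesssim(2^n\delta)^{r/2}\lesssim1$. Together with (4), this yields $\mathbb E\int_0^1\|u_t\|_p^r\,dt\lesssim n^{-\beta r}$.

On the other hand, Khintchine's inequality on the disjoint intervals $|x-y_\varepsilon|<\delta/2$ gives $\mathbb E\|u_0\|_p^p\gtrsim1$, and hence $\mathbb E\|u_0\|_p^r\gtrsim1$. Some choice of signs therefore has the required property. ∎

*Proof of Theorems 2.2 and 2.3(b).* For $t\le T$, the polynomial $ta(\eta/T)$ has bounded coefficients. Thus (3), applied to $g=\phi(\cdot/T)$ with $\hat\phi\in C_c^\infty$, gives $C(T)\gtrsim T^{-1/r}$. If $p=2$ or $k\ge\mu$, the semigroup is bounded by Lemma 3.2(i), and so $C(T)\lesssim T^{-1/r}$.

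Now let $k<\mu$. Choose $\xi_0$ and a basis $e_1,\dots,e_d$ such that the quadratic part of $b_k(\xi_0+\sum_{j\le\nu}\eta_je_j)$ is $Q(\eta)=\frac12\sum_{j\le\nu}\pm\eta_j^2$. Put
$$\lambda=T^{-1/\mu},\qquad\Lambda=T\lambda^k\ge\lambda^{-1},\qquad R=\lambda^{-1/3},\qquad\sigma=(R/\Lambda)^{1/2}\le1/R,$$
and substitute
$$\xi=\lambda\Big(\xi_0+\sigma\sum_{j\le\nu}\eta_je_j+\Lambda^{-1}\sum_{j>\nu}\eta_je_j\Big).$$
Then $Ta(\xi)-iRQ(\eta)$ is the sum of an imaginary affine function and a polynomial with bounded coefficients. Indeed, the real part and all terms containing some $\eta_j$ with $j>\nu$ have bounded coefficients. The remaining quadratic terms are $O(R\lambda)$, and the remaining higher terms are $O(R\sigma)$.

We apply (3) in these coordinates, with a fixed band-limited factor in the last $d-\nu$ variables. For all Schwartz functions $G$ on $\mathbb R^\nu$ with spectrum in $[-2,2]^\nu$, we obtain
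$$\|G\|_p\lesssim T^{1/r}C(T)\Big(\int_0^1\|e^{itRQ(D)}G\|_p^r\,dt\Big)^{1/r}.$$

If $p>2$, fix $G\ne0$. The norm in the integral is $O((1+tR)^{-\nu(1/2-1/p)})$, so $T^{1/r}C(T)\to\infty$.

If $p<2$, take $g$ from Proposition 3.3 with $\nu r$ in place of $r$. Let $G$ be the tensor product of $\nu$ factors $g$ or $\bar g$, chosen according to the signs in $Q$. This gives $T^{1/r}C(T)\gtrsim(\log T)^{\nu(1/p-1/2)}$, which completes both proofs. ∎

*Proof of Theorem 2.3(c).* Fix a small $\lambda_0>0$. By Lemma 3.2, the operators $(1-P_{\lambda_0})S_t$ and $e^{-t\operatorname{Re}a(D)}$ are bounded on every $L_p$, uniformly in $t$.

First let $4/3\le p<2$ and $q=p'$. Apply Proposition A.1 to the reflected symbol, and interpolate with contractivity on $L_2$. For the dual semigroup this gives
$$\Big(\frac1T\int_0^T\|S_t'g\|_q^q\,dt\Big)^{1/q}\lesssim(\log T)^s\|g\|_q.\tag{5}$$
Given $f$, choose $g$ with $\|g\|_q=1$ and $\langle S_Tf,g\rangle=\|S_Tf\|_p$. By (5), we have $\|S_t'g\|_q\lesssim(\log T)^s$ on a subset of $(0,T)$ of measure at least $T/2$. For $t$ in this set,
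$$\|S_Tf\|_p=\langle S_{T-t}f,S_t'g\rangle\lesssim(\log T)^s\|S_{T-t}f\|_p.$$
Integration gives the upper bound, and (b) gives the lower bound.

Now let $1\le p<4/3$. Put $B=(\frac4T\int_0^T\|S_tf\|_p^r\,dt)^{1/r}$ and $J=\{t\in(0,T):\|S_{T-t}f\|_p\le B\}$, so that $|J|\ge3T/4$. With $\lambda_1=4T^{-1/k}$, write
$$1=P_{\lambda_1}+(1-P_{\lambda_0})+\sum_j\Pi_j.$$
Here the $\Pi_j$ are $O(\log T)$ uniformly bounded multipliers. Each is supported in an interval $\pm[\lambda,3\lambda]$ with $\lambda_1/2\le\lambda\le2\lambda_0$.

Using any $t\in J$ and Lemma 3.2, we see that the first two operators map $S_Tf$ to functions of norm $O(B)$. For $t\in J$ we also have
$$\|e^{itb(D)}\Pi_jS_Tf\|_p=\|\Pi_je^{-t\operatorname{Re}a(D)}S_{T-t}f\|_p\lesssim B.$$
After scaling and modulation, Theorem A.2 applies with $R=T\lambda^k$ and $\varphi(\xi)=-\lambda^{-k}b(\lambda(\xi\pm2))$. Indeed, $|\varphi''|\asymp1$ on $[-3/2,3/2]$, uniformly in $\lambda$, and $\varphi$ may be modified outside $[-1,1]$. Hence $\|\Pi_jS_Tf\|_p\lesssim(\log T)^{2s}B$, and summing over $j$ proves the claim.

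If $k=2$, then $b''(0)\neq0$. In that case Theorem A.2 applies directly to $P_{\lambda_0}S_Tf$, and no summation is needed. ∎

*Proof of Theorem 2.5.* Let $0\ne\psi\in C_c^\infty(\mathbb R^{d-1})$ be supported close to $0$. For $x=(x',x_d)$ and $t\ge0$ put
$$\phi_t(x)=\int\exp\Big(ix'\cdot\eta+ix_d\sqrt{1-|\eta|^2}+it\sum_jj\eta_j^2\Big)\psi(\eta)\,d\eta.$$
Since $\operatorname{Re}a$ vanishes on the unit sphere, $\phi_t=e^{ta(D)}\phi_0$.

At $\eta=0$, the Hessian of the phase is diagonal with entries $2jt-x_d$. All but at most one of them have modulus $\gtrsim t+|x_d|$. Stationary phase in the corresponding $d-2$ variables gives
$$|\phi_t(x)|\lesssim(1+t+|x_d|)^{-(d-2)/2}.$$
By Plancherel's theorem, $\int|\phi_t|^2dx'$ is independent of $t$ and $x_d$. Interpolating in $x'$ and integrating in $x_d$, we obtain
$$\|\phi_t\|_p\lesssim(1+t)^{1/p-(d-2)(1/2-1/p)}.$$
The right side belongs to $L_r(0,\infty)$, so (3) gives $C(T)\gtrsim1$. The upper bound is $C_{p,r}(T,E)\le C_{p,r}(1,E)$. ∎

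## 4 Discussion and open questions

### 4.1 Finding good controls

It is asked in [BGST, Section 4.3] how null controls can be determined outside Hilbert space. In the setting of Theorem 2.6(b), no linear procedure has the optimal order for large $T$. If in addition $E=\mathbb R$ and $q\le4$, a simple nonlinear one does. Let $J$ be a half of $(0,T)$ on which $\|S_tx_0\|_q$ is smallest, and put
$$u(t)=-\frac2T\,\mathbf 1_J(t)\,S_tx_0.$$
This is a null control. By (5) and Theorem 2.3(b), its worst-case norm is optimal up to a constant.

### 4.2 The remaining cases

For $d=1$ and $1\le p<4/3$ we have not determined the power of the logarithm. For example, if $p=1$ and $k=2<\mu$, it lies between $1/2$ and $1$. For $d\ge2$ and $p<2$ we prove no upper bound matching Theorem 2.3(b). If $\nu<d$, Theorem 2.2 still applies, but we do not obtain the exact order.

## Appendix A. Dispersive estimates on the line

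**Proposition A.1.** *Let $b$ be a real polynomial on $\mathbb R$ whose lowest term has degree $k\ge2$. For sufficiently small $\lambda_0>0$, all $T\ge2$ and all $g\in L_4(\mathbb R)$,*
$$\int_0^T\|e^{-itb(D)}P_{\lambda_0}g\|_4^4\,dt\lesssim T\log T\,\|g\|_4^4.$$

**Theorem A.2.** *Let $\varphi\in C^\infty(\mathbb R)$ be real, with $|\varphi''|$ bounded below and each derivative of order $\ge2$ bounded. Let $1\le p<2$ and $R\ge2$, and let $J\subset[0,R]$ be measurable with $|J|\ge R/2$. Every $f\in L_p(\mathbb R)$ with spectrum in $[-1,1]$ satisfies*
$$\|f\|_p\lesssim(\log R)^{2/p-1}\sup_{t\in J}\|e^{-it\varphi(D)}f\|_p.$$
*The constant depends only on $p$ and the stated bounds for $\varphi$.*

Both proofs use the quadrilinear form
$$I(M;f,g)=\int_{\mathbb R^3}M(z)\,\hat f(\xi)\,\overline{\hat f(\xi+\zeta)}\;\overline{\hat g(\xi+\eta)}\,\hat g(\xi+\eta+\zeta)\,dz,\qquad z=(\xi,\eta,\zeta).$$
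A *bump* on an axis-parallel box is a smooth function supported there whose derivatives are uniformly bounded after the box is rescaled to the unit cube. Put $w_L(x)=L^{-1}(1+x^2/L^2)^{-1}$. If $M$ is a bump on a box whose third side is $\asymp1/L$, then
$$|I(M;f,g)|\lesssim\min\big\{\|f\|_4^2\|g\|_4^2,\ \|f\|_2^2\,\|w_L*|g|^2\|_\infty\big\}.\tag{6}$$
To see this, write $M(z)=\int K(y)e^{iy\cdot z}dy$. Then $|K(y)|\le K_0(y_1,y_2)w_L(y_3)$ with $\|K_0\|_1\lesssim1$. Up to a constant, the form equals
$$\iint K(y)\,f(x+y_1-y_2-y_3)\,\overline{f(x-y_3)}\;\overline{g(x-y_2)}\,g(x)\,dx\,dy,$$
and (6) follows from the inequalities of Hölder and Cauchy–Schwarz.

Fix a Schwartz function $\psi$ with compact spectrum and $|\psi|\ge1$ on $[0,1]$. Let $\Psi\in C_c^\infty$ be the Fourier transform of $|\psi|^2$. For any smooth real $\varphi$ and $U_t=e^{-it\varphi(D)}$ we have
$$\iint|\psi(t/R)\,U_tf\,U_tg|^2\,dx\,dt=(2\pi)^{-3}R\;I\big(\Psi(R\eta\zeta\Theta);f,g\big),\tag{7}$$
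where $\Theta(z)=\int_0^1\int_0^1\varphi''(\xi+\alpha\eta+\alpha'\zeta)\,d\alpha\,d\alpha'$.

*Proof of Proposition A.1.* By density, boundedness of the Riesz projections on $L_4$, and reflection, it suffices to estimate $e^{-itb(D)}g$ for $\hat g\in C_c^\infty(0,3\lambda_0)$. We use (7) with $\varphi=b$, $R=T$ and $f=g$.

The integrand is supported where $|z|\lesssim\lambda_0$, in the cone on which all four frequencies are nonnegative. On this cone the mean of $(\xi+\alpha\eta+\alpha'\zeta)^{k-2}$ is $\asymp|z|^{k-2}$. Hence $|\Theta|\asymp|z|^{k-2}$ for small $z$ in a slightly larger cone.

The part $|z|\lesssim T^{-1/k}$ of the symbol is a bump. We localize the rest smoothly to the larger cone, and split it into $O(\log T)$ dyadic shells $|z|\asymp\lambda$ with $A=T\lambda^k\ge1$. Each shell is split further into $O(\log T)$ pieces $|\eta|\asymp h\lambda$, where $h$ is dyadic and $1/A\le h\lesssim1$. The lowest piece covers all of $|\eta|\lesssim\lambda/A$. Since $\Psi$ has compact support, each piece is a bump on a box with sides comparable to
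$$\lambda,\qquad h\lambda,\qquad\lambda/(Ah).$$
By (6), each piece contributes $O(\|g\|_4^4)$.

In each shell, all but $O(1)$ pieces satisfy $|\eta|+|\zeta|\le|z|/10$. On those pieces all four frequencies have size $\asymp\lambda$, so $g$ may be replaced by a smooth Littlewood–Paley piece $g_\lambda$. The whole form is thus
$$\lesssim\log T\,\Big(\|g\|_4^4+\sum_\lambda\|g_\lambda\|_4^4\Big).$$
The last sum is $O(\|g\|_4^4)$, by interpolation between $L_2$ and $L_\infty$. ∎

*Proof of Theorem A.2.* Put $n=\log R$ and equip $J$ with normalized Lebesgue measure. Then $\mathcal Ug=(U_tg)_{t\in J}$ defines an isometry from $L_2(\mathbb R)$ into $L_2(J\times\mathbb R)$.

*Step 1: a bilinear estimate.* Take a Whitney partition of unity on $[-3,3]^2$ by bumps $\chi_Q$ on squares $Q=\tau\times\tau'$ with bounded overlap. Their sides $\delta$ take $O(n)$ values, with $R^{-1/2}\le\delta\lesssim1$. We require $\operatorname{dist}(\tau,\tau')\asymp\delta$, except at the smallest scale $\delta\asymp R^{-1/2}$, where $\operatorname{dist}(\tau,\tau')\lesssim\delta$.

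For each square put $L=\delta R$, and let $\chi_{\tau'}$ be a real bump on $2\tau'$ that equals $1$ on $\tau'$. Define
$$\|g\|_*^2=\sup_Q\big\|w_L*|\chi_{\tau'}(D)g|^2\big\|_\infty.$$
Then $\|g\|_*\lesssim\|g\|_\infty$. We claim that, for $f,g\in L_2$ with spectra in $[-3,3]$,
$$\|\mathcal Uf\cdot\mathcal Ug\|_2^2\lesssim n\,\|f\|_2^2\,\|g\|_*^2.\tag{8}$$

Inserting $\chi_Q(\xi,\xi')$ into the Fourier representation of $\psi(t/R)\,U_tf\,U_tg$ splits it into pieces $B_Q$. Since
$$\big|\varphi(\xi)+\varphi(\xi')-2\varphi\big(\tfrac{\xi+\xi'}2\big)\big|\asymp|\xi-\xi'|^2,$$
a point of the space-time spectrum of $B_Q$ determines $\xi+\xi'$ exactly and $\delta$ up to a constant factor. These spectra therefore have bounded overlap.

As in (7), $\|B_Q\|_{L_2(\mathbb R^2)}^2=(2\pi)^{-3}R\,I(M_Q;f,g)$, where
$$M_Q=\chi_Q(\xi,\xi+\eta+\zeta)\,\chi_Q(\xi+\zeta,\xi+\eta)\,\Psi(R\eta\zeta\Theta).$$
Except at the smallest scale, $|\eta|\asymp\delta$ on the support of $M_Q$, which forces $|\zeta|\lesssim1/L$. At the smallest scale, $|\zeta|\lesssim\delta\asymp1/L$. So $M_Q$ is a bump on a box with sides comparable to $\delta,\delta,1/L$.

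In this form we may replace $f$ by $\mathbf 1_\tau(D)f$ and $g$ by $\chi_{\tau'}(D)g$. Then (6) gives $\|B_Q\|_2^2\lesssim R\|\mathbf 1_\tau(D)f\|_2^2\|g\|_*^2$. At each scale the intervals $\tau$ have bounded overlap. Summing, and using $|J|\ge R/2$, we obtain (8).

*Step 2: truncation.* Let $g\in L_2$ have spectrum in $[-2,2]$ and satisfy $\|g\|_*\le1$. For $\Lambda>0$ put
$$v=\mathcal Ug,\qquad e=v\,\mathbf 1_{\{|v|>\Lambda\}},\qquad g_1=P_1\,\mathcal U^*e.$$
We claim that
$$\|g_1\|_2\lesssim n^{1/2}\Lambda^{-1}\|g\|_2,\qquad\|g_1\|_*\lesssim n\Lambda^{-1}.\tag{9}$$
The first bound follows from $|e|\le|v|^2/\Lambda$ and (8).

For the second, fix $Q$ and $x_0$. We estimate $(w_L*|\chi_{\tau'}(D)g_1|^2)(x_0)^{1/2}$ by duality. It suffices to show
$$\int_{J\times\mathbb R}|v|^2\,|\mathcal Uh|\lesssim n\tag{10}$$
for $h=P_1\chi_{\tau'}(D)h_0$, where $\|(1+|x-x_0|/L)h_0\|_2\le L^{-1/2}$. Since $L\ge1$ and $\delta L\ge1$, the function $h$ satisfies the same weighted bound, up to a constant.

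Pick $\xi_0$ in the spectrum of $h$, and put $X=x-x_0-t\varphi'(\xi_0)$. Then
$$|U_th|\le L\big(1+X^2/L^2\big)|U_th|^2+w_L(X).\tag{11}$$
The identity $xU_t=U_t(x+t\varphi'(D))$ gives
$$\frac XL\,U_th=U_th_1+\frac tR\,U_th_2,\qquad h_1=\frac{x-x_0}{L}h,\quad h_2=\frac{\varphi'(D)-\varphi'(\xi_0)}{\delta}h.$$
The functions $h,h_1,h_2$ have spectra in $[-2,2]$ and $L_2$-norms $O(L^{-1/2})$. By (8), the first term of (11) therefore contributes $O(n)$ to (10).

For the second term, put $f_0=L^{-1/2}e^{i\xi_0x}\phi((x-x_0)/L)$, where $\hat\phi\in C_c^\infty(-1,1)$ and $\|\phi\|_2=1$. The same identity, with $1/L\le\delta$, gives $\|XU_tf_0\|_2\lesssim L$ for $t\in[0,R]$. At least half of the mass of $|U_tf_0|^2$ thus lies where $|X|\lesssim L$, and so
$$w_L(X)\lesssim\int w_L(y)\,|U_tf_0(x-y)|^2\,dy.$$
Applying (8) to the translates of $f_0$ shows that this term also contributes $O(n)$. This proves (10), and hence (9).

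*Step 3: iteration.* Let $\Lambda$ be a large constant times $n$. Then (9) gives $\|g_1\|_*\le1/2$ and $\|g_1\|_2\le\|g\|_2/2$. The function $f$ of the theorem lies in $L_2$ and satisfies $P_1f=f$. Hence
$$\langle f,g\rangle=\langle\mathcal Uf,v-e\rangle+\langle f,g_1\rangle,\qquad\|v-e\|_\infty\le\Lambda,\quad\|v-e\|_2\le\|g\|_2.$$
Now repeat the construction with $2g_1$, and continue in this way. For an arbitrary $g\in L_2\cap L_\infty$, we start from a suitable multiple of $P_1g$ and sum the resulting geometric series. This produces $G$ with
$$\langle f,g\rangle=\langle\mathcal Uf,G\rangle,\qquad\|G\|_\infty\lesssim n\|g\|_\infty,\qquad\|G\|_2\lesssim\|g\|_2.$$

For $p=1$ this gives $\|f\|_1\lesssim n\|\mathcal Uf\|_1$. In general, the $K$-functional of the couple $(L_1,L_2)$ is
$$K(\rho,f)=\sup\{|\langle f,g\rangle|:\|g\|_\infty\le1,\ \|g\|_2\le\rho\}.$$
We have thus shown that $K(\rho,f)\lesssim nK(\rho/n,\mathcal Uf)$ for all $\rho>0$. For $1<p<2$ we have $L_p=(L_1,L_2)_{2-2/p,\,p}$, and consequently $\|f\|_p\lesssim n^{2/p-1}\|\mathcal Uf\|_p$. Finally, $\|\mathcal Uf\|_p\le\sup_{t\in J}\|U_tf\|_p$. ∎
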